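# Asymptotically exact inference for two-stage spatial sampling with one point per cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study design-based confidence intervals for a spatial integral, when cells are drawn from a partition and points are drawn inside the selected cells. Existing theory requires a high-entropy first stage, two points per cell, a sampling fraction bounded away from one, and a variance of the order of the inverse sample size. We give a theory that needs none of these conditions. It allows strongly Rayleigh first-stage designs, including one cell per stratum and the selection of all cells. For all positions of the partition outside a set of vanishing measure, the Horvitz–Thompson estimator is asymptotically normal and an explicit variance estimator is ratio-consistent. Under fine stratification in dimension at least two, this holds for every non-zero bounded measurable variable, with no smoothness or non-degeneracy assumption. No variance estimator can avoid the exceptional positions. If the variance has the usual order, every position is covered and a second moment suffices. The results extend to smooth functions of totals.

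## 1 Introduction

Forest inventories often estimate an integral by drawing $n$ cells from a partition of the territory, and then drawing points inside these cells. Chauvet, Bouriaud and Duong (2026), hereafter CBD, justify normal confidence intervals for this procedure. Building on Chauvet and Vallée (2020), they prove in their Section 5 that the Horvitz–Thompson (HT) estimator is asymptotically normal and that a Hájek-type variance estimator is consistent. They assume a first stage close to rejective sampling, at least two points per cell, a sampling fraction bounded away from one, and a first-stage variance of exact order $n^{-1}$. They leave the case of one point per cell open.

These conditions exclude the designs that gain most from spatial structure. Under fine stratification the variance is $o(n^{-1})$, and its order depends on the unknown regularity of the variable. With one point per stratum, it is moreover carried by pairs of locations that are never observed together. For that design, Barabesi, Franceschi and Marcheselli (2012) obtain normality for Hölder and piecewise Hölder variables, with conservative variance estimators; see also He and Zhu (2019). They report that consistent variance estimation is available for differentiable variables on regular tessellations (Barabesi and Marcheselli, 2003). They also note that a random shift of the grid yields an unbiased variance estimator (Cordy and Thompson, 1995; Stevens, 1997), whose consistency was unproved. The variables produced by field plots, however, are discontinuous. In another direction, Sinai et al. (2026) replace high entropy by the strong Rayleigh property in one-stage sampling. They require inclusion probabilities bounded away from zero and one, and joint probabilities bounded away from zero.

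This paper removes the four restrictions. We first show that the last one is enough on its own: it gives normality and consistent variance estimation with any number of points per cell, for a square-integrable variable (Proposition 1). Our main result, Proposition 2, dispenses with it too, for all rotations and translations of the partition outside a set of vanishing measure. To our knowledge, it gives the first asymptotically exact intervals with one point per stratum that need no regularity of the variable. We then treat plug-in estimators (Proposition 3), and rejective sampling with first-order inclusion probabilities only (Proposition 4). Lastly, we prove that the exceptional positions cannot be eliminated (Proposition 5).

## 2 Notation

A fixed bounded territory $\mathcal F\subset\mathbb R^d$ is partitioned into primary sampling units (PSUs) $u_1,\dots,u_N$, with measures $A_i$. Limits are taken along a sequence of partitions and designs with $n\to\infty$. The letters $c,C$ denote positive constants that do not vary along the sequence. For functions, $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$.

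### 2.1 Estimation of a total

A sample $S$ of $n$ PSUs is drawn, with inclusion probabilities $\pi_i$ and $\pi_{ij}$. In $u_i$, we draw $m_i\ge1$ points $X_{i1},\dots,X_{im_i}$ with density $f_i$. All points are independent of each other and of $S$, and only those in selected PSUs are observed. Put $q(x)=\pi_if_i(x)$ for $x\in u_i$. The HT estimator of $\tau_\rho=\int_{\mathcal F}\rho$ is
$$
\hat\tau_\rho=\sum_{i\in S}Y_i,\qquad Y_i=\frac1{m_i}\sum_{t=1}^{m_i}\frac{\rho(X_{it})}{q(X_{it})}.
$$
Its variance is denoted by $V(\rho)$.

Write $X_i=X_{i1}$ and $P=\{X_i:i\in S\}$. For $x\in u_i$ and $y\in u_j$, let $q(x,y)=\pi_{ij}f_i(x)f_j(y)$ if $i\neq j$, and $q(x,y)=0$ if $i=j$. Set
$$
k(x,y)=1-\frac{q(x,y)}{q(x)q(y)}.
$$
The one-point estimator $\sum_{x\in P}\rho(x)/q(x)$ has variance (Cordy, 1993)
$$
W(\rho)=\frac12\iint k(x,y)q(x)q(y)\Big\{\frac{\rho(x)}{q(x)}-\frac{\rho(y)}{q(y)}\Big\}^2dx\,dy. \tag{2.1}
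$$

### 2.2 Variance estimation

The PSUs are grouped into *clusters* of diameter at most $r$. We write $x\sim y$ if $x$ and $y$ lie in the same cluster. Typically a cluster is a single PSU or a small stratum. Pairs within a cluster may be impossible to observe.

Tile $\mathbb R^d$ by cubes of side $4r$, called *blocks*. A block is *interior* if all points within distance $r$ of it belong to $\mathcal F$. For an interior block $B$ and $0<|z|\le r$, define
$$
a_B(z)=\frac{\int_Bk(x,x+z)1\{x\sim x+z\}\,dx}{\int_B1\{x\not\sim x+z\}\,dx}.
$$
Let $a(x,y)=a_B(y-x)$ if $x$ lies in the interior block $B$ and $0<|y-x|\le r$. Let $a(x,y)=0$ otherwise. Also put
$$
\gamma(x)=\int_{y\sim x}k(x,y)\Big\{\frac{q(y)}{q(x)}-1\Big\}dy .
$$
These weights depend on the design only. With sums over ordered pairs, define
$$
\begin{aligned}
T_1(\rho)&=\frac12\sum_{x,y\in P,\ x\not\sim y}\frac{k(x,y)}{1-k(x,y)}\Big\{\frac{\rho(x)}{q(x)}-\frac{\rho(y)}{q(y)}\Big\}^2,\\
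T_2(\rho)&=\sum_{x\in P}\frac{\gamma(x)\rho(x)^2}{q(x)},\\
T_3(\rho)&=\sum_{i\in S}\frac1{m_i}\sum_{t=1}^{m_i}\Big\{\frac{\rho(X_{it})}{q(X_{it})}-Y_i\Big\}^2,\\
T_4(\rho)&=\frac12\sum_{x,y\in P,\ x\not\sim y}\frac{a(x,y)}{q(x,y)}\{\rho(x)-\rho(y)\}^2 .
\end{aligned}
$$
Our variance estimators are
$$
\hat V_0=T_1+T_2-T_3,\qquad \hat V=\hat V_0+T_4 .
$$

The term $T_1$ is the Yates–Grundy estimator restricted to pairs in distinct clusters. The term $T_2$ vanishes if $q$ is constant on each cluster, and $T_3$ vanishes with one point per PSU. The term $T_4$ replaces the pairs within a cluster by nearby pairs that have the same lag and cross a cluster boundary. It is a local version of the variogram idea of Cordy and Thompson (1995).

### 2.3 Position of the partition

Moving the partition over the population is equivalent to moving the variable. For a *position* $g=(R,s)\in SO(d)\times\mathbb R^d$, let $\rho_g(x)=\rho\{R(x-s)\}$. We fix a compact set $\mathcal G$ of positions, of positive Haar measure $dg=dR\,ds$, such that $\rho_g$ is supported in the interior of $\mathcal F$ for all $g\in\mathcal G$. Thus the frame covers the population, the variable is extended by zero, and the total does not depend on $g$. The set $\mathcal G$ may be arbitrarily small.

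A statement holds *at typical positions* if there are sets $\mathcal G_n\subset\mathcal G$, with $\mathcal G\setminus\mathcal G_n$ of measure tending to zero, such that it holds for $\rho_{g_n}$ along every sequence $g_n\in\mathcal G_n$. Variances and expectations are computed with the position held fixed.

### 2.4 Plug-in estimation

For a vector of variables $\boldsymbol\rho$, let $\theta=h(\tau_{\boldsymbol\rho})$ and $\hat\theta=h(\hat\tau_{\boldsymbol\rho})$. The linearized variable and its estimate are $l=h'(\tau_{\boldsymbol\rho})^\top\boldsymbol\rho$ and $\hat l=h'(\hat\tau_{\boldsymbol\rho})^\top\boldsymbol\rho$.

## 3 Assumptions

### 3.1 First-stage sampling design

- **F1:** The design has fixed size $n$ and is strongly Rayleigh. That is, $E\prod_{i\in S}w_i\ne0$ whenever all the $w_i$ have positive imaginary part.
- **F2:** We have $r\to0$, and $\pi_{ij}\ge c\,\pi_i\pi_j$ for PSUs in distinct clusters.

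Assumption (F1) holds for simple random, rejective and Sampford sampling (Brändén and Jonasson, 2012), and for the selection of all PSUs. It is preserved by stratification with any number of strata. Assumption (F2) allows zero joint probabilities within a cluster.

### 3.2 Second-stage sampling design

- **S1:** $cn\le q(x)\le Cn$ on $\mathcal F$.
- **S2:** $m_i\le C$ for all $i$, and $cn^{-1/d}\le r\le Cn^{-1/d}$.
- **S3:** For a constant $b\in(0,1]$, each interior block $B$ contains a ball $K_B$ of radius $br$, and for all $\varphi\in L^2$,
$$
W(\varphi)\ge c\sum_B\iint_{K_B\times K_B}\{\varphi(x)-\varphi(y)\}^2dx\,dy .
$$

Assumption (S1) follows from (FS1) and (SS1) of CBD. Assumption (S3) says that the design keeps some local randomness. It does not involve the study variable. Under (F1), (S1) and (S2), with uniform points, it holds in each of the following cases (Appendix A.2).

1. Every PSU contains a ball of radius $br$. This is the usual situation when $n/N\ge c$.
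2. The clusters are strata that each contain a ball of radius $br$. One PSU is drawn per stratum, with probability proportional to its measure.
3. The PSUs have equal measures and are drawn by stratified simple random sampling, with fractions at most $1/2$. Each interior block contains a ball of radius $br$ lying in one stratum.

We call a design *finely stratified* if the clusters are sampled independently and $q$ is constant on each of them. Case 2 is of this type. So is the selection of all PSUs with uniform points.

### 3.3 Assumptions on the variable and on the functional

Let $H^1$ be the space of $L^2$ functions with weak gradient in $L^2$.

- **V:** The fixed function $\rho$ has compact support and is not almost everywhere zero. One of the following holds:
  - (a) $d=2$, $\rho$ is bounded and $\rho\notin H^1$;
  - (b) $d\ge3$ and $\rho\in L^p$, where $p=2d/(d-2)$;
  - (c) $d=2$, $\rho\in H^1$ and the design is finely stratified.
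- **P:** The components of $\boldsymbol\rho$ are fixed functions in $L^2$, and $h$ has a Lipschitz gradient near $\tau_{\boldsymbol\rho}$.

For a finely stratified design with $d\geq 2$, every non-zero bounded function with compact support satisfies (V). The densities obtained from fixed-area plots take finitely many values, so they fall under (a) whatever the design. Section 6 shows that some restriction on the design is needed in (c).

## 4 Asymptotic normality and consistency of variance estimators

### 4.1 Estimators of totals

We begin with the case where the variance has the usual order. The position of the partition plays no role here.

**Proposition 1.** *Suppose that (F1), (F2) and (S1) hold, that $\rho\in L^2$ is fixed, and that $\liminf nV(\rho)>0$. Then*
$$
\frac{\hat\tau_\rho-\tau_\rho}{\sqrt{V(\rho)}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad E\Big|\frac{\hat V_0(\rho)}{V(\rho)}-1\Big|\to0 .
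$$

The proof is in Appendix C. It uses the fact that the variation of $\rho$ within clusters contributes only $o(n^{-1})$ to the variance. Without a lower bound on $nV(\rho)$, this contribution may be the whole variance. Our main result handles that case. Define the modulus of continuity
$$
\omega_\rho(t)=\sup_{|z|\le t}\|\rho(\cdot+z)-\rho\| .
$$

**Proposition 2.** *Suppose that (F1)–(F2), (S1)–(S3) and (V) hold. Then, at typical positions, $V(\rho_g)\ge c\,n^{-1}\omega_\rho(r)^2$ and*
$$
\frac{\hat\tau_{\rho_g}-\tau_{\rho_g}}{\sqrt{V(\rho_g)}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad E\Big|\frac{\hat V(\rho_g)}{V(\rho_g)}-1\Big|\to0 .
$$
*If the design is finely stratified, then also $V(\rho_g)\le C\,n^{-1}\omega_\rho(r)^2$.*

The proof is in Appendix D. It follows that the interval $\hat\tau\pm z_{1-\alpha/2}\hat V^{1/2}$ has coverage tending to $1-\alpha$, uniformly over $\mathcal G_n$. The event $\hat V\le0$ has vanishing probability. If the position is drawn from any fixed density on $\mathcal G$, independently of the sample, the overall coverage also tends to $1-\alpha$.

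The estimator adapts to the unknown order of the variance. Under fine stratification in the plane, this order is $n^{-2}$ for smooth variables and $n^{-3/2}$ for circular plots, and in general it need not be a power of $n$.

As an example, take one uniform point in every cell of a cubic grid of side $\ell$, with blocks aligned on the grid. Then, for large $n$,
$$
\hat V(\rho)=\frac{\ell^{2d}}2\sum_{x\ne y\in P}\frac{\Lambda(y-x)}{1-\Lambda(y-x)}\{\rho(x)-\rho(y)\}^2,\qquad \Lambda(z)=\prod_{j=1}^d\Big(1-\frac{|z_j|}\ell\Big)_+ .
$$
This is the Yates–Grundy form for the randomly shifted grid of Cordy and Thompson (1995) and Stevens (1997). If the grid is also rotated at random, it is therefore ratio-consistent for every non-zero bounded variable.

### 4.2 Plug-in estimators

**Proposition 3.** *Suppose that (P) holds. If the design and $l$ satisfy the assumptions of Proposition 1, then*
$$
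(\hat\theta-\theta)/\hat V_0(\hat l)^{1/2}\longrightarrow_{\mathcal L}\mathcal N(0,1).
$$
*If they satisfy those of Proposition 2, and all components of $\boldsymbol\rho$ meet the support condition of Section 2.3, the same holds at typical positions with $\hat V(\hat l)$.*

The proof is in Appendix E. The function $h$ need not be scale-invariant.

## 5 High-entropy sampling designs

In the setting of CBD, joint inclusion probabilities can be avoided. Take the PSUs as clusters, so that $a$ and $\gamma$ do not involve the $\pi_{ij}$. Replace $T_1$ by the Hájek form
$$
\tilde T_1=\sum_{i\in S}(1-\pi_i)\Big\{\frac{\rho(X_i)}{q(X_i)}-\bar Y\Big\}^2,
$$
where $\bar Y$ is the mean of the $\rho(X_i)/q(X_i)$, $i\in S$, with weights $1-\pi_i$. In $T_4$, replace $q(x,y)$ by $q(x)q(y)$. Call the resulting estimators $\tilde V_0$ and $\tilde V$.

**Proposition 4.** *Suppose that $cn/N\le\pi_i\le Cn/N$ and $N-n\to\infty$. Suppose that the total variation distance from the first-stage design to the rejective design with the same $\pi_i$ tends to zero.*

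*(i) Assume (S1), that the largest PSU diameter tends to zero, that $\rho\in L^2$ is fixed, and that $\liminf nV(\rho)>0$ under the rejective design. Then $(\hat\tau_\rho-\tau_\rho)/\tilde V_0^{1/2}\to_{\mathcal L}\mathcal N(0,1)$.*

*(ii) Assume that the points are uniform, that $m_i\le C$, and that each PSU has diameter at most $CN^{-1/d}$ and contains a ball of radius $cN^{-1/d}$. Take $r=Cn^{-1/d}$. Let $\rho$ satisfy (V)(a) or (V)(b), and draw $g$ from a fixed density on $\mathcal G$, independently of the sample. Then $(\hat\tau_{\rho_g}-\tau_{\rho_g})/\tilde V^{1/2}\to_{\mathcal L}\mathcal N(0,1)$.*

The proof is in Appendix F. The assumptions of CBD imply those of part (i), since convergence in chi-square distance implies convergence in total variation. Part (ii) assumes nothing about the variance and allows $n/N\to1$. The case $n=N$ is covered by Proposition 2.

## 6 Necessity of the conditions

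The restriction to typical positions cannot be lifted by a better estimator.

**Proposition 5.** *Divide $[0,1)^d$ into cubes of side $2^{-\nu}$ and draw one uniform point in each. For each $\nu$, let $\check V_\nu$ be any measurable function of the points and of the observed values. There is a fixed bounded $\rho$, supported in $[1/4,3/4]^d$, such that $V(\rho)>0$ for all $\nu$ and $\check V_\nu/V(\rho)$ does not tend to $1$ in probability.*

The proof is in Appendix G.

The condition $d\ge2$ is also needed. For the same design with $d=1$, and $\rho$ the indicator of an interval, the HT estimator takes at most three values.

Finally, case (c) does not extend to all designs. Take a grid of $N$ squares on the unit square, a smooth $\rho\neq 0$ with compact support inside it, and one uniform point per cell. Omit one cell $J$, chosen uniformly. Assumptions (F1)–(F2) and (S1)–(S3) hold, and
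$$
(N-1)(\hat\tau_\rho-\tau_\rho)=\sum_{i=1}^N\{\rho(X_i)-E\rho(X_i)\}-\{\rho(X_J)-\tau_\rho\}.
$$
The sum has bounded variance. Up to $o(1)$, the last term is a function of $J$ alone, with a bounded non-degenerate limit. By Cramér's decomposition theorem, no subsequential limit is normal, at any position.

## 7 Conclusion

One point per cell is enough for asymptotically exact intervals in two-stage spatial sampling. If the variance is of order $n^{-1}$, this holds for every position of the partition. Otherwise, a random rotation and translation of the partition, of arbitrarily small fixed range, takes the place of both smoothness and non-degeneracy. We have not obtained rates for the coverage error or studied finite-sample behaviour. The two-phase designs also raised by CBD are not treated here.

## Appendix A. Variance decomposition and examples

### A.1 Variance decomposition

Strongly Rayleigh laws are negatively associated (Borcea, Brändén and Liggett, 2009). In particular, for disjoint sets $U,U'$ of PSUs,
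$$
\Pr(U\cup U'\subset S)\le\Pr(U\subset S)\Pr(U'\subset S). \tag{A.1}
$$
Hence $0\le k\le1$. The fixed size gives $\int q=n$ and $\int q(x,y)dy=(n-1)q(x)$. With (S1), we get
$$
\int k(x,y)q(y)\,dy=1,\qquad\int k(x,y)\,dy\le C/n. \tag{A.2}
$$
The first identity turns $W(\varphi)=\int\varphi^2/q-\iint k(x,y)\varphi(x)\varphi(y)$ into (2.1).

Let $v_i$ be the variance of $\varphi(X_i)/q(X_i)$. Conditioning on $S$ gives $W=V_I+\sum_i\pi_iv_i$ and $V=V_I+\sum_i\pi_iv_i/m_i$, with the same first-stage term $V_I\geq0$. Therefore
$$
W/\max_im_i\le V\le W,\qquad ET_3=W-V. \tag{A.3}
$$

Define
$$
H(\varphi)=\frac12\iint_{x\sim y}k(x,y)\{\varphi(x)-\varphi(y)\}^2dx\,dy,\qquad\Omega(\varphi)=n^{-1}\omega_\varphi(r)^2 .
$$
The part of (2.1) with $x\not\sim y$ equals $ET_1$. By expanding the square and using symmetry, the part with $x\sim y$ equals $H+\int\gamma\varphi^2=H+ET_2$. Thus
$$
E\hat V_0=V-H,\qquad E\hat V=V+ET_4-H. \tag{A.4}
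$$
For a finely stratified design, $k=0$ between clusters and $\gamma=0$. In that case
$$
T_1=T_2=0,\qquad W=H. \tag{A.5}
$$

### A.2 Verification of (S3)

In case 1, we have $k=1$ and $q$ constant within a PSU. The PSU containing the centre of a block lies in that block, so it supplies $K_B$. Since the integrand in (2.1) is non-negative, (S3) follows. Case 2 is the same with strata in place of PSUs.

In case 3, let $Z$ be a stratum with $n_Z$ selected PSUs. Then $q=n_Z/|Z|$ on $Z$, and $k\ge1/(2n_Z)$ on $Z\times Z$. Writing $\bar\varphi_Z$ for the mean on $Z$, we obtain
$$
W(\varphi)\ge\frac cn\sum_Z\int_Z(\varphi-\bar\varphi_Z)^2 .
$$
If $K_B\subset Z$, the double integral in (S3) is at most $2|K_B|\int_{K_B}(\varphi-\bar\varphi_Z)^2$. The balls are disjoint and $|K_B|\le C/n$, which gives (S3).

## Appendix B. Preliminary results

Lemmas 1–4 assume (F1), (F2) and (S1). Their statements about $T_4$ also assume $d\ge2$ and $r^d\le C/n$.

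### B.1 Bounds on the weights

**Lemma 1.** *We have $a_B(z)\le2^{d+1}r/|z|$ and $|\gamma|\le C/n$. For $\varphi\in L^2$,*
$$
W(\varphi)+H(\varphi)+\Omega(\varphi)\le\frac Cn\|\varphi\|^2,\qquad\|\gamma\varphi\|^2\le\frac Cn\{W(\varphi)+H(\varphi)\},
$$
$$
H(\varphi)+ET_4(\varphi)\le C\,\Omega(\varphi).
$$

*Proof.* Let $j_0=\lfloor r/|z|\rfloor+1\le2r/|z|$, and let $x$ lie in the cube of side $2r$ concentric with $B$. The points $x+jz$ with $0\le j<j_0$ lie in $B$. Also $x+j_0z\in\mathcal F$ and $x\not\sim x+j_0z$. Since $\sim$ is transitive, $x+jz\not\sim x+(j+1)z$ for some $j<j_0$. Integrating over $x$ shows that the denominator of $a_B(z)$ is at least $(2r)^d/j_0$. The numerator is at most $(4r)^d$, and the bound on $a_B$ follows.

The last inequality follows from this bound, from $k\le1$, and from $\int_{|z|\le r}(r/|z|)\,dz\le Cr^d$. The bounds on $\gamma$, $W$ and $H$ follow from (A.2), and $\omega_\varphi\le2\|\varphi\|$. Finally,
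$$
\gamma(x)\varphi(x)=\int_{y\sim x}k(x,y)\Big[q(y)\Big\{\frac{\varphi(x)}{q(x)}-\frac{\varphi(y)}{q(y)}\Big\}+\varphi(y)-\varphi(x)\Big]dy .
$$
Apply the Cauchy–Schwarz inequality with (A.2), use $q(y)\le Cq(x)$, and integrate over $x$. ∎

### B.2 Fluctuations at a given position

We use Theorem 1.4 of Michelen and Sahasrabudhe (2026). It concerns a bounded, non-negative, integer-valued variable with standard deviation $\sigma>0$, whose generating polynomial has no root with $|\arg w|<\delta$. The Kolmogorov distance from the standardized variable to $\mathcal N(0,1)$ is then at most $C/(\delta\sigma)$, with $C$ absolute.

The next lemma is a direct consequence. The sector argument is that of Ghosh, Liggett and Pemantle (2017). See Sinai et al. (2026) for a central limit theorem of this type in one-stage sampling.

**Lemma 2.** *If $|\varphi|\le M$ and $V(\varphi)>0$, the Kolmogorov distance from $(\hat\tau_\varphi-\tau_\varphi)/V(\varphi)^{1/2}$ to $\mathcal N(0,1)$ is at most $CM/\{nV(\varphi)^{1/2}\}$.*

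*Proof.* We have $|Y_i|\le\beta=CM/n$. For an integer $J$, let $Z_i=\lfloor J(Y_i+\beta)/\beta\rfloor\in\{0,\dots,2J\}$. The generating polynomial of $\sum_{i\in S}Z_i$ is the polynomial in (F1), evaluated at $w_i=Ew^{Z_i}$.

If $w\ne0$ and $|\arg w|<\pi/(4J)$, every $w_i$ has positive real part. The polynomial in (F1) is homogeneous, so it does not vanish at such points either. A root at zero is removed by shifting the variable. The theorem gives the bound $CJ/\sigma_J$, where $\sigma_J^2$ is the variance of $\sum_{i\in S}Z_i$.

As $J\to\infty$, the variable $(\beta/J)\sum_{i\in S}Z_i-n\beta$ converges uniformly to $\hat\tau_\varphi$. Hence $\beta\sigma_J/J\to V(\varphi)^{1/2}$, and the bound passes to the limit. ∎

**Lemma 3.** *Let $0\le G(x,y)\le M'$ vanish for $x\sim y$. Suppose that $\int\{G(x,y)+G(y,x)\}dy\le M'/n$ for all $x$. Then $T=\sum_{x,y\in P,\,x\not\sim y}G(x,y)/q(x,y)$ satisfies $\operatorname{Var}T\le CM'n^{-2}ET$.*

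*Proof.* We may take $G$ symmetric. Let $Z_{ij}=G(X_i,X_j)/q(X_i,X_j)$, with $Z_{ij}=0$ within a cluster. By (A.1), the terms of $ET^2$ with four distinct indices sum to at most $(ET)^2$. Applying (A.1) also to triples,
$$
\operatorname{Var}T\le2\sum_{i\ne j}\pi_{ij}EZ_{ij}^2+4\sum_{i,j,j'\text{ distinct}}\pi_{ij}\pi_{j'}E(Z_{ij}Z_{ij'}).
$$
Since $q(x,y)\ge cn^2$ for $x\not\sim y$, both $Z_{ij}$ and $\sum_{j'}\pi_{j'}E(Z_{ij'}\mid X_i)$ are at most $CM'n^{-2}$. ∎

**Lemma 4.** *Let $\rho$ possibly depend on $n$, with $\sigma^2=V(\rho)>0$ and $W(\rho)+H(\rho)=O(\sigma^2)$. Suppose that, for some sequence $M$,*
$$
M=o(n\sigma),\qquad\int\rho^21\{|\rho|>M\}=o(n\sigma^2). \tag{B.1}
$$
*Then $(\hat\tau_\rho-\tau_\rho)/\sigma\to_{\mathcal L}\mathcal N(0,1)$, and $E|T_j-ET_j|=o(\sigma^2)$ for $j=1,2,3$. The same holds for $T_4$ if $\Omega(\rho)=O(\sigma^2)$.*

*Proof.* Write $\rho=\varphi+\psi$ with $\varphi=\rho1\{|\rho|\le M\}$.

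*Step 1: removing $\psi$.* Each of $V,W,H,\Omega,T_1,T_3,T_4$ is the square of a seminorm, and $ET_1,ET_3\le W$. By Lemma 1 and (B.1), their expected values at $\psi$ are $o(\sigma^2)$. Their expected values at $\varphi$ are thus $O(\sigma^2)$, where $\Omega$ and $T_4$ are needed only for the last claim. Also $V(\varphi)/\sigma^2\to1$. For $j=1,3,4$,
$$
E|T_j(\rho)-T_j(\varphi)|\le2\{ET_j(\varphi)\,ET_j(\psi)\}^{1/2}+ET_j(\psi)=o(\sigma^2).
$$
Moreover $E|T_2(\rho)-T_2(\varphi)|\le\int|\gamma|\psi^2=o(\sigma^2)$. It therefore suffices to treat $\varphi$.

*Step 2: the bounded part.* Normality follows from Lemma 2. For $j=1,2,3$, we claim that
$$
\operatorname{Var}T_j(\varphi)\le CM^2n^{-2}\sigma^2=o(\sigma^4).
$$

- For $T_1$, apply Lemma 3 with $G\le CM^2k$, using (A.2).
- For $T_2$, the variance is $W(\gamma\varphi^2)\le CM^2n^{-1}\|\gamma\varphi\|^2$, and Lemma 1 applies.
- For $T_3$, write $T_3=\sum_{i\in S}Z_i$ with independent $Z_i\in[0,CM^2n^{-2}]$. By (A.1), its variance is at most $\sum_i\pi_iEZ_i^2\le CM^2n^{-2}ET_3$.

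For $T_4$, fix $\delta\in(0,1)$. The pairs with $|x-y|\le\delta r$ have expected contribution at most
$$
C\omega_\varphi(r)^2\int_{|z|\le\delta r}\frac r{|z|}\,dz\le C\delta^{d-1}\sigma^2 .
$$
Lemma 3 applies to the other pairs with $M'=CM^2/\delta$, so their sum has variance $o(\sigma^4)$. Let $n\to\infty$ and then $\delta\to0$. ∎

### B.3 Averaging over positions

Let $\rho$ satisfy (V). Write $\omega=\omega_\rho$ and $\Gamma(x,z)=\{\rho(x+z)-\rho(x)\}^2$.

**Lemma 5.** *As $r\to0$:*

*(i) $\omega(r)\ge cr$, and $\omega(r)/r\to\infty$ in case (a);*

*(ii) $\int_{|z|\le br/2}\int\Gamma(x,z)\,dx\,dz\ge cr^d\omega(r)^2$;*

*(iii) for each fixed $L$, $\ \sup_x\sup_{|z|\le r}\int_{|x'-x|\le Lr}\Gamma(x',z)\,dx'=o\{\omega(r)^2\}$.*

*Proof.* The triangle inequality gives $\omega(jt)\le j\omega(t)$ for integers $j\geq1$.

(i) Since $\rho\ne0$ has compact support, $0<\omega(1)\le\lceil1/r\rceil\omega(r)$. If $\omega(r)/r$ is bounded along a sequence tending to zero, Plancherel's identity and Fatou's lemma give $\int|\xi|^2|\hat\rho(\xi)|^2d\xi<\infty$. This means that $\rho\in H^1$.

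(ii) Let $t=br/2$ and $|z|\le t$. If $|w-z/2|\le t/2$, both $w$ and $z-w$ have length at most $t$, and
$$
\int\Gamma(x,z)\,dx\le2\int\Gamma(x,w)\,dx+2\int\Gamma(x,z-w)\,dx .
$$
Average over such $w$, take the supremum over $z$, and use $\omega(r)\le\lceil2/b\rceil\omega(t)$.

(iii) Let $K$ be the ball of centre $x$ and radius $(L+1)r$. In case (a), the integral is $O(r^2)$. In case (b), Hölder's inequality bounds it by
$$
4\int_K\rho^2\le Cr^2\Big(\int_K|\rho|^p\Big)^{2/p}=o(r^2).
$$
In case (c), it is at most $r^2\int_K|\nabla\rho|^2=o(r^2)$. These bounds are uniform in $x$ and $z$, and (i) concludes. ∎

The next lemma is the main step. It shows that a kernel with zero mean on each block is nearly orthogonal to the squared increments of $\rho_g$, for most $g$. Averaging a Fourier transform over rigid motions is a classical device in lattice-point problems; see Kendall (1948).

**Lemma 6.** *Let $D(x,z)$ be defined for $x\in\mathbb R^d$ and $0<|z|\le r$. Suppose that*
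$$
|D(x,z)|\le\frac{Cr}{|z|},\qquad\iint D^2\,dx\,dz\le Cr^d,\qquad\int_BD(x,z)\,dx=0
$$
*for every block $B$ and every $z$. Put*
$$
\Psi(g)=\iint D(x,z)\{\rho_g(x+z)-\rho_g(x)\}^2dx\,dz.
$$
*Then $\int\Psi(g)^2dg=o\{r^{2d}\omega(r)^4\}$.*

*Proof.* Write $\omega=\omega(r)$, let hats denote Fourier transforms in $x$, and normalize $dR$ to have mass one. All integrals in $z$ are over $|z|\le r$.

The squared increment equals $\Gamma\{R(x-s),Rz\}$. Hence the Fourier transform of $s\mapsto\Psi(R,s)$ is
$$
\int\hat D(\xi,z)\,\overline{\hat\Gamma(R\xi,Rz)}\,dz .
$$
By Plancherel's identity, the Cauchy–Schwarz inequality in $z$, and the change of variable $z\mapsto Rz$,
$$
\int\Psi^2dg\le C\int\Big\{\int|\hat D(\xi,z)|^2dz\Big\}I(\xi)\,d\xi,\qquad I(\xi)=\iint|\hat\Gamma(R\xi,z)|^2dR\,dz. \tag{B.2}
$$
Since $\int\Gamma(x,z)dx\le\omega^2$, we have $I(\xi)\le Cr^d\omega^4$ for all $\xi$. Fix $\delta>0$.

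*Low frequencies.* For fixed $z$, let $\chi$ be the orthogonal projection of $D(\cdot,z)$ on the frequencies $|\xi|\le\delta/r$. Let $\bar\chi_B$ be its mean on $B$. The zero block means and the Poincaré inequality on cubes give
$$
\|\chi\|^2=\sum_B\int_BD(x,z)\{\chi(x)-\bar\chi_B\}dx\le Cr\|D(\cdot,z)\|\,\|\nabla\chi\|\le C\delta\|D(\cdot,z)\|\,\|\chi\| .
$$
So $\|\chi\|\le C\delta\|D(\cdot,z)\|$. These frequencies contribute at most $C\delta^2r^{2d}\omega^4$ to (B.2).

*High frequencies.* Let $\kappa(t)$ be the mean of $e^{\mathrm it u_1}$ for $u$ uniform on the unit sphere. Since $d\ge2$, we have $\kappa(t)\to0$ as $t\to\infty$. Averaging over $R$ gives
$$
I(\xi)=\iiint\Gamma(x,z)\Gamma(x',z)\,\kappa(|\xi||x-x'|)\,dx\,dx'\,dz .
$$
Split this integral at $|x-x'|=Lr$, and apply Lemma 5(iii) to the close pairs. Uniformly over $|\xi|>\delta/r$,
$$
I(\xi)\le Cr^d\omega^4\Big\{o(1)+\sup_{t\ge\delta L}|\kappa(t)|\Big\}.
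$$
As $L$ is arbitrary, these frequencies contribute $o(r^{2d}\omega^4)$ to (B.2). Letting $\delta\to0$ ends the proof. ∎

## Appendix C. Proof of Proposition 1

By Lemma 1, $W(\rho)+H(\rho)=O(n^{-1})=O\{V(\rho)\}$. Condition (B.1) holds with $M=n^{1/4}$. Lemma 4 gives normality and $E|\hat V_0-E\hat V_0|=o\{V(\rho)\}$.

By (A.4), it remains to show that $nH(\rho)\to0$. If $\varphi$ is continuous with compact support, then $nH(\varphi)\to0$ by (A.2), since $r\to0$. Lemma 1 and the triangle inequality then give $\limsup nH(\rho)\le C\|\rho-\varphi\|^2$. The right-hand side can be made arbitrarily small. ∎

## Appendix D. Proof of Proposition 2

Write $\Omega=\Omega(\rho)=\Omega(\rho_g)$. By (S2), it has the order of $r^d\omega(r)^2$. Since $\mathcal G$ is compact, for large $n$ every point within distance $r$ of the support of any $\rho_g$ lies in an interior block. We apply Lemma 6 to two kernels, both set to zero outside the interior blocks.

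*Step 1: the bias.* For $x$ in an interior block $B$, let
$$
D_1(x,z)=a_B(z)1\{x\not\sim x+z\}-k(x,x+z)1\{x\sim x+z\}.
$$
Its mean on $B$ is zero by the definition of $a_B$. The same definition gives $a_B(z)\int_B1\{x\not\sim x+z\}dx\le|B|$. Hence, by Lemma 1,
$$
\int_BD_1(x,z)^2dx\le\{a_B(z)+1\}|B|\le C|B|\,r/|z| .
$$
Summing over blocks and integrating over $z$ gives $\iint D_1^2\le Cr^d$, because $d\ge2$. So Lemma 6 applies to the associated function $\Psi_1$. By (A.4),
$$
E\hat V(\rho_g)-V(\rho_g)=\Psi_1(g)/2 .
$$

*Step 2: the lower bound.* Let $K_B'$ be the ball concentric with $K_B$ and of half its radius. The ratio $\beta=|K'_B|/|B|$ is a positive constant. For $x\in B$, let
$$
D_2(x,z)=\big(1\{x\in K'_B\}-\beta\big)\,1\{|z|\le br/2\}.
$$
Lemma 6 applies to the associated function $\Psi_2$. If $x\in K_B'$ and $|z|\le br/2$, then $x+z\in K_B$. By (A.3), (S2), (S3) and Lemma 5(ii),
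$$
V(\rho_g)\ge c\Big\{\beta\int_{|z|\le br/2}\int\Gamma(x,z)\,dx\,dz+\Psi_2(g)\Big\}\ge c\,\Omega-C|\Psi_2(g)| .
$$

*Step 3: the typical positions.* By Lemma 6 and Markov's inequality, there is a sequence $\eta_n\to0$ such that
$$
\mathcal G_n=\{g\in\mathcal G:\ |\Psi_1(g)|+|\Psi_2(g)|\le\eta_n\Omega\}
$$
has a complement in $\mathcal G$ of measure tending to zero. Take $g=g_n\in\mathcal G_n$ and $\sigma^2=V(\rho_g)$. For large $n$,
$$
\sigma^2\ge c\,\Omega,\qquad E\hat V(\rho_g)-\sigma^2=o(\sigma^2). \tag{D.1}
$$
By (A.3) and Lemma 1, $W(\rho_g)+H(\rho_g)+\Omega=O(\sigma^2)$. For a finely stratified design, (A.5) and Lemma 1 also give $\sigma^2\le C\Omega$.

*Step 4: the fluctuations.* It remains to obtain the conclusions of Lemma 4 for $\rho_g$. From (D.1),
$$
n\sigma^2\ge c\,\omega(r)^2,\qquad n\sigma\ge c\,r^{-d/2}\omega(r). \tag{D.2}
$$

In case (a), $n\sigma\to\infty$ by Lemma 5(i). So (B.1) holds with $M=\sup|\rho|$.

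In case (b), take $M=\epsilon r^{1-d/2}$ with $\epsilon\to0$. Then $M=o(n\sigma)$ by (D.2) and Lemma 5(i). Since $p-2=4/(d-2)$,
$$
\int\rho^21\{|\rho|>M\}\le\epsilon^{2-p}r^2\int|\rho|^p1\{|\rho|>M\}.
$$
As $r^{1-d/2}\to\infty$, this is $o(r^2)$ if $\epsilon$ tends to zero slowly enough. Since $n\sigma^2\ge cr^2$, condition (B.1) holds.

In case (c), we only know that $n\sigma\ge c$, and we replace truncation by smoothing. Let $\varphi$ be the convolution of $\rho_g$ with a standard mollifier of radius $r^{1/2}$, and let $\psi=\rho_g-\varphi$. Then $\|\nabla\psi\|\to0$, so
$$
\Omega(\psi)\le n^{-1}r^2\|\nabla\psi\|^2=o(\sigma^2).
$$
By (A.5), $T_1=T_2=0$, and $V$, $W$, $H$, $ET_3$, $ET_4$ are all at most $C\Omega(\cdot)$. Step 1 of the proof of Lemma 4 therefore applies to this decomposition.

The mollifier has $L^2$ norm $Cr^{-1/2}$, so $|\nabla\varphi|\le Cr^{-1/2}$. Hence $|\varphi(x)-\varphi(y)|\le M$ for $|x-y|\le r$, where $M=Cr^{1/2}=o(n\sigma)$. This is all that Step 2 of that proof uses for $T_4$.

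For normality and for $T_3$, subtract from $\varphi$ one of its values on each cluster. The function subtracted has $W=H=0$, so neither $\hat\tau_\varphi-\tau_\varphi$ nor $T_3(\varphi)$ changes. The remainder is bounded by $M$ on $\mathcal F$, and Step 2 applies.

In all three cases we obtain normality and $E|\hat V-E\hat V|=o(\sigma^2)$. Together with (D.1), this proves the proposition. ∎

## Appendix E. Proof of Proposition 3

We omit the position from the notation and write $\sigma^2=V(l)$. Let $e=n^{-1}$, except in case (c), where we take $e=\sum_j\Omega(\rho_j)=o(n^{-1})$. Outside case (c) we have $n\sigma\to\infty$, and in case (c) we have $n\sigma\ge c$. Thus $e=o(\sigma)$ in all cases.

By Lemma 1 and (A.5), $V(\rho_j)=O(e)$ for each component $\rho_j$. Likewise $ET(\rho_j)=O(e)$, where $T$ is any of $T_1,T_3,T_4$ entering the estimator. By (P),
$$
\hat\theta-\theta=\hat\tau_l-\tau_l+O_p(e)=\hat\tau_l-\tau_l+o_p(\sigma).
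$$
Also $\hat l-l=\epsilon^\top\boldsymbol\rho$ for a random vector $\epsilon$ with $|\epsilon|^2=O_p(e)$. Hence
$$
T(\hat l-l)\le|\epsilon|^2\sum_jT(\rho_j)=O_p(e^2)=o_p(\sigma^2).
$$
Since $T(l)=O_p(\sigma^2)$, the triangle inequality for $T^{1/2}$ gives $T(\hat l)-T(l)=o_p(\sigma^2)$.

The term $T_2$ vanishes in case (c). Otherwise,
$$
|T_2(\hat l)-T_2(l)|\le2|\epsilon|\sum_{x\in P}\frac{|\gamma(x)l(x)|\,|\boldsymbol\rho(x)|}{q(x)}+|\epsilon|^2\sum_{x\in P}\frac{|\gamma(x)|\,|\boldsymbol\rho(x)|^2}{q(x)} .
$$
By Lemma 1, the two sums have expectations $O(\|\gamma l\|)=O(\sigma n^{-1/2})$ and $O(n^{-1})$. The difference is thus $O_p(\sigma/n+n^{-2})=o_p(\sigma^2)$. Apply Proposition 1 or 2 to $l$, and then Slutsky's theorem. ∎

## Appendix F. Proof of Proposition 4

The studentized statistic is the same function of the sample under both designs. We may therefore assume rejective sampling.

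Let $d_I=\sum_i\pi_i(1-\pi_i)$. Then $d_I\ge cn(N-n)/N\to\infty$. In this situation, Theorem 5.2 of Hájek (1964) states that, uniformly in $i\ne j$,
$$
1-\frac{\pi_{ij}}{\pi_i\pi_j}=\frac{(1-\pi_i)(1-\pi_j)}{d_I}\{1+o(1)\}. \tag{F.1}
$$
So (F2) holds with the PSUs as clusters. Replacing $q(x,y)$ by $q(x)q(y)$ multiplies $T_4$ by $1+o(1)$. Moreover,
$$
T_1=\{1+o(1)\}\frac{\hat d_I}{d_I}\,\tilde T_1,\qquad \hat d_I=\sum_{i\in S}(1-\pi_i).
$$
The variable $\hat d_I$ has mean $d_I$, and variance at most $d_I$ by (A.1). Hence $\tilde T_1=T_1\{1+o_p(1)\}$.

Where they are used in Propositions 1 and 2, $T_1$ and $T_4$ are $O_p(V)$. These replacements therefore preserve ratio consistency in probability, and part (i) follows from Proposition 1.

In part (ii), the $A_i$ have order $N^{-1}$, so (S1) and (S2) hold. It suffices to consider subsequences along which $n/N$ converges. If the limit is positive, (S3) holds by case 1 of Section 3.2. Proposition 2 then applies, and $\Pr(g\notin\mathcal G_n)\to0$.

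If the limit is zero, then $\max_i\pi_i\to0$, and (F.1) gives $k\ge c/n$ everywhere. For fixed $g$, the function $\rho_g$ vanishes on a set $Z\subset\mathcal F$ of positive measure. Restricting (2.1) to $y\in Z$ and using (A.3) gives
$$
V(\rho_g)\ge c\,|Z|\,\|\rho\|^2/n .
$$
Proposition 1 applies, and $ET_4\le C\Omega(\rho)=o(n^{-1})$. The conclusion thus holds for each fixed $g$. Dominated convergence gives it for random $g$. ∎

## Appendix G. Proof of Proposition 5

We construct $\rho$ at random. Let $K=[1/4,3/4)^d$, and let $J_1,J_2,\dots$ be independent and uniform on $\{1,2\}$. Independently for each $t\ge1$, let $\zeta_t$ vanish outside $K$ and take independent uniform signs on the dyadic cubes of side $2^{-2t-J_t}$ in $K$. Put
$$
\rho=\sum_{t\ge1}\zeta_t/t!\,.
$$

Consider the design with $\nu=2t$, which has $N=2^{2dt}$ cells. The functions $\zeta_s$ with $s<t$ are constant on each cell, so they do not affect the variance. The terms with $s>t$ have a sum that is uniformly $o(1/t!)$. They change $V(\rho)^{1/2}$ by $o(N^{-1/2}/t!)$.

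Given $J_t$, the variances of $\zeta_t$ within the $2^{-d}N$ cells of $K$ are independent and bounded, with mean $1-2^{-dJ_t}$. Therefore
$$
2^dN(t!)^2\,V(\rho)=1-2^{-dJ_t}+o_p(1). \tag{G.1}
$$
If $V(\rho)=0$ for some $\nu$, the same holds for all larger $\nu$. By (G.1), this event has probability zero.

Now condition on the sample points, on the $\zeta_s$ with $s\ne t$, and on $J_t$. The values of $\zeta_t$ at the sample points in $K$ are independent uniform signs, whatever the value of $J_t$. The data, and hence $\check V_{2t}$, are therefore independent of $J_t$. The two possible values of $1-2^{-dJ_t}$ are distinct. So (G.1) gives, for a small fixed $\eta>0$,
$$
\Pr\{|\check V_{2t}/V(\rho)-1|\le\eta\}\le1/2+o(1),
$$
where the probability is over both $\rho$ and the sample. If the estimator were ratio-consistent for almost every $\rho$, dominated convergence would force this probability to tend to one. It is therefore inconsistent for a set of functions $\rho$ of positive probability. ∎
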